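# The Critical Stepsize of Stochastic Gradient Langevin Dynamics with and without Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for stochastic gradient Langevin dynamics require a stepsize that scales with the spectral gap, and so is exponentially small in the inverse temperature $\beta$. This paper determines the stepsize that is actually need. For smooth periodic finite sums in a fixed dimension $d\ge4$, it is $\beta^{-d/2}$ with variance reduction (one snapshot per unit of time) and $\beta^{-d/2-1}$ without it, up to logarithms, however high the barriers are. Below this threshold the scheme approaches the Gibbs density in uniform relative error, at the speed of the diffusion. Above it, minibatch noise can drive the iterates uphill. The positive result extends to annealing and to $\mathbb R^d$.

## I. Introduction

We study *stochastic gradient Langevin dynamics* (SGLD) and its version with *variance reduction* (SGLD-VR), applied to the empirical risk minimization problem
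$$\text{minimize } f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
Both schemes discretize the *Langevin dynamics* (LD) $dX_t=-\nabla f(X_t)\,dt+\sqrt{2/\beta}\,dB_t$. Its invariant law $\pi_\beta\propto e^{-\beta f}$ concentrates near the global minimizers. Its relaxation time is the inverse of a spectral gap $\lambda$, which is exponentially small in $\beta$ when $f$ has several wells.

Huang and Becker [10] studied the ergodicity of SGLD-VR as a route to global optimization, motivated by the slowness of discretized annealing. Their stepsizes decay at least as fast as $1/t$, so $t$ iterations cover only $O(\log t)$ units of time. This raises two questions. How large can the stepsize be before the scheme loses the global behavior of the diffusion? By how much does variance reduction enlarge it? We answer both up to logarithmic factors.

### A. Prior art

*a) LD and sampling.* The usual analyses bound the bias of a discretization by the error made per unit of time, multiplied by the relaxation time [19]. They therefore need a stepsize polynomial in $\lambda$. Rejection steps can remove the bias, and corrected finite-sum samplers have complexity linear in the inverse log-Sobolev constant [4]. Our subject is the uncorrected schemes.

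For a chain on $N$ states, small relative errors in the transition probabilities change the invariant law by only $O(N)$ times as much, whatever the spectral gap [14, 18]. This fact is the model for our upper bound. The difficulty is to find the right $N$ for a continuous landscape with steep slopes.

*b) LD and optimization.* Non-asymptotic global guarantees for SGLD appear in [16, 20, 21], and [13] refines the choice of temperature. Discrete annealing was analyzed with stepsizes $1/t$ in [7], and with power-law stepsizes on nondegenerate landscapes in [17]. Large deviations describe the invariant law on a fixed landscape with finitely many critical components [1]. That description is at exponential scale and is not uniform over a class of objectives.

*c) Variance reduction (VR) and LD.* VR was combined with LD in [5] and applied to global optimization in [20, 10]. The closest result is that of Kinoshita and Suzuki [11], whose stepsize is proportional to the log-Sobolev constant. To our knowledge, no earlier work identifies the largest admissible stepsize for either scheme.

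*d) Contributions.*

- We prove a pointwise bound on the bias of both schemes that does not involve the spectral gap. Their iteration complexity becomes linear in $1/\lambda$ (Table I).
- We prove that the resulting stepsizes are the largest possible, up to logarithms. Variance reduction gains exactly one power of $\beta$.
- We show that annealing works with stepsizes that decay like a power of $1/\log t$, with no assumption on the critical points.

| Method | w. VR | Stepsize | Iterations |
|---|---|---|---|
| [16] | no | $\lambda^4$ | $\lambda^{-5}$ |
| [21] | no | $\lambda$ | $\lambda^{-2}$ |
| [11] | yes | $\lambda$ | $\lambda^{-2}$ |
| This work | no | $\beta^{-d/2-1}$, sharp | $\beta^{d/2+2}\lambda^{-1}$ |
| This work | yes | $\beta^{-d/2}$, sharp | $\beta^{d/2+1}\lambda^{-1}$ |

*Table I. Requirements for approaching $\pi_\beta$ in fixed dimension. The first three rows omit powers of $\beta$, and their isoperimetric constants are replaced by the corresponding power of $\lambda$, which favors them. The last two rows omit logarithms.*

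*e) Notation.* Constants $c,C>0$ depend only on $d$ and the smoothness constant $L$ unless stated otherwise, and may change from line to line. A law and its density share a symbol. We write $f^\star=\min f$.

## II. Algorithm and main results

**Algorithm 1** (SGLD and SGLD-VR).
*Require:* $x_0$, inverse temperature $\beta\ge4$, batch size $B_b$, epoch length $m\ge2$, stepsize $\eta=1/m$.

1. For $s=0,1,\dots$, set $\tilde x^{(s)}=x_{sm}$ and perform steps 2–4 for $t=sm,\dots,sm+m-1$.
2. Draw a batch $I_t$ of $B_b$ uniform indices with replacement, and draw $\epsilon_t\sim\mathcal N(0,I)$.
3. For SGLD, set $\widetilde\nabla_t=\frac1{B_b}\sum_{i\in I_t}\nabla f_i(x_t)$. For SGLD-VR, set $\widetilde\nabla_t=\frac1{B_b}\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(\tilde x^{(s)})\big)+\nabla f(\tilde x^{(s)})$.
4. Update $x_{t+1}=x_t-\eta\widetilde\nabla_t+\sqrt{2\eta/\beta}\,\epsilon_t$.

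Each epoch covers one unit of time. The critical exponent will be
$$\alpha=\frac d2\ \text{ for SGLD-VR},\qquad \alpha=\frac d2+1\ \text{ for SGLD}.$$

### A. Ergodicity below the critical stepsize

**Assumption 1** (Lipschitz gradient). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Periodicity). Every $f_i$ is $\mathbb Z^d$-periodic, and iterates are read modulo $\mathbb Z^d$.

Other periods reduce to this one by rescaling $x$ and $\beta$. The snapshots $\tilde x^{(s)}$ form a Markov chain with a positive continuous transition density on the torus. Their laws $\mu_s$ therefore converge to a unique invariant law $\mu$. Let $\lambda=\lambda_\beta$ be the largest number in $(0,1]$ such that $\lambda\operatorname{Var}_{\pi_\beta}\varphi\le\beta^{-1}\int\|\nabla\varphi\|^2d\pi_\beta$ for all smooth $\varphi$.

**Theorem 1** (Ergodicity). *Let $d\ge4$. Under Assumptions 1 and 2, suppose that*
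$$\delta:=C\,\eta\,\beta^{\alpha}\log^{d+3}(1/\eta)\le\tfrac12 .$$
*Then for every initial point and every $s\ge1$,*
$$\Big\|\frac{\mu}{\pi_\beta}-1\Big\|_\infty\le\delta,\qquad \Big\|\frac{\mu_s}{\pi_\beta}-1\Big\|_\infty\le\delta+e^{C\beta-c\lambda s}.$$

After $O(\beta/\lambda)$ epochs, every set thus has nearly its Gibbs probability, however small that probability is. By smoothness,
$$\pi_\beta(f\ge f^\star+\varepsilon)\le C\beta^{d/2}e^{-\beta\varepsilon}.\tag{1}$$
Taking $\beta=C\varepsilon^{-1}\log(1/\varepsilon)$, a stepsize $\widetilde\Theta(\varepsilon^\alpha)$ yields an $\varepsilon$-global minimizer with high probability.

### B. Failure above the critical stepsize

**Theorem 2** (Sharpness). *Let $d\ge2$ and let $n$ be a multiple of $4$. Here constants may also depend on $B_b$. Suppose that*
$$\Xi:=\min\{\eta\beta^\alpha,\beta^{d/2}\}\ge(C\log\beta)^{3d+1}.$$
*Then there are $C^\infty$ components satisfying Assumptions 1 and 2 for which the set*
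$$\big\{f\ge f^\star+c\,\Xi^{1/(3d+1)}/\beta\big\}$$
*has probability at least $9/10$ under $\mu$ and at most $1/\beta$ under $\pi_\beta$.*

At the temperature chosen above, a stepsize exceeding $\varepsilon^\alpha$ by a suitable power of $\log(1/\varepsilon)$ can therefore leave the scheme $\varepsilon$-suboptimal in the limit.

**Remark 1.** The proof of Theorem 1 also covers snapshots refreshed more often, at an interval dividing $1/\eta$. This includes full-gradient LD. We do not claim sharpness for those variants. For $d<4$, adding dummy coordinates gives Theorem 1 with $d$ replaced by $4$. The dependence of the constants on $d$ is not tracked.

### C. Annealing and unbounded domains

Let $E_*=\limsup_{\beta\to\infty}\beta^{-1}\log(1/\lambda_\beta)$. For smooth $f$ this is the critical depth that governs annealing in continuous time [9].

**Corollary 3** (Annealing). *Let $d\ge4$, let Assumptions 1 and 2 hold, and fix $E>E_*$ and $\alpha'>\alpha$. For $j=4,5,\dots$ in turn, run $\lceil e^{Ej}\rceil$ epochs with $\beta=j$ and $m=\lceil j^{\alpha'}\rceil$. The stepsize at iteration $t$ is then of order $(\log t)^{-\alpha'}$, and*
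$$\mathbb Ef(\tilde x^{(s)})-f^\star=O(\log\log s/\log s).$$

**Corollary 4** (Euclidean space). *Let $d\ge4$ and $x_0=0$. Replace Assumption 2 by*
$$\|\nabla f_i(0)\|\le K,\qquad f(x)-f(0)\ge\|x\|^2/K-K,\qquad\lambda\ge e^{-K\beta},$$
*and let constants depend on $K$. If $\beta\ge C$ and $\delta\le1/2$, then $\|\mu_s-\pi_\beta\|_{\rm TV}\le\delta+e^{-\beta}$ for $s=\lceil C\beta/\lambda\rceil$.*

The last two conditions follow from the usual dissipativity assumption [16].

## III. Proof Sketch

Replace $f_i(x)$ by $\beta f_i(x/\sqrt\beta)$. The temperature becomes $1$, while $\eta$, $L$ and $\lambda$ are unchanged. The torus has side $R=\sqrt\beta$, and $\|\nabla f_i\|\le CR$. Put
$$\sigma=\eta\ \text{ for SGLD-VR},\qquad \sigma=\eta R^2\ \text{ for SGLD},$$
so that $\eta\beta^\alpha=\sigma R^d$. Minibatch noise changes the local temperature by about $\sigma$, and the torus has room for about $R^d$ barriers of unit height. Theorem 1 charges each barrier once, however often it is crossed. Theorem 2 places the barriers in series.

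Let $P$ be the kernel of one epoch, with density $p$. Let $W$ be Brownian motion with covariance $2tI$ and density $g_t$.

### A. Ergodicity

The hypotheses of Theorem 1 are in force in this subsection.

*a) Comparison over one epoch.* Let $F$ be obtained from $f$ by the Fourier multiplier $\eta|k|^2/(e^{\eta|k|^2}-1)$. This is convolution with an even Schwartz kernel of integral one at scale $\sqrt\eta$. Hence $F$ is smooth, with
$$|F-f|\le C\eta,\qquad\|\nabla F-\nabla f\|\le C\sqrt\eta,\qquad\|\nabla^2F\|\le C.$$
Comparing multipliers gives
$$\int_0^\eta\mathbb E\nabla F(z+W_t)\,dt=\eta\,\mathbb E\nabla f(z+W_\eta).\tag{2}$$

Let $Q_t$ and $q_t$ be the semigroup and transition density of $dX=-\nabla F(X)\,dt+dW$. This diffusion is reversible for $\pi_F\propto e^{-F}$. Write $Q=Q_{1-\eta}$, $q=q_{1-\eta}$ and $G=\|\nabla F\|$. With $\ell=C_0\log(1/\eta)$ and $C_0$ large, define
$$h(x,y)=\ell-\log q(x,y),\qquad h^\star(x,y)=\max\{h(x,y),h(y,x)\}.$$

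**Lemma 5** (Reference diffusion).

*(a) If $0\le\varphi\le1$ is not almost everywhere zero, $0<t\le1$ and $j\in\{1,2\}$, then*
$$\|\nabla^jQ_t\varphi\|\le Ct^{-j/2}\,Q_t\varphi\,(1-\log Q_t\varphi)^{j/2}.$$

*(b) We have $q_t\le CR^d$ for $t\ge1/4$. Moreover $\ell/2\le h\le\ell+CR^2$ and $G(x)^2+G(y)^2\le C_1h^\star(x,y)$.*

Part (a) is an estimate of Hamilton's type [8]. For weak errors of Euler schemes with irregular drift, see [2]. We need a relative error bound that stays accurate for very unlikely transitions.

**Lemma 6** (Relative error of an epoch). *For all $x,y$,*
$$|p(x,y)/q(x,y)-1|\le C\sigma\ell\,h^\star(x,y)^2.$$

*b) Stability of the invariant law.* The next lemma is the main step. In equilibrium no net mass crosses a level set of $\mu/\pi_F$. We show that this forces a bounded monotone function of the level to increase quickly, so the range of levels must be short.

**Lemma 7** (Stability). *Let $p$ be any continuous transition density with $|p/q-1|\le\kappa\,(h^\star)^2$, where $\eta\le\kappa\le c\,\ell^{-d-2}R^{-d}$. Its invariant law satisfies*
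$$\|\mu/\pi_F-1\|_\infty\le C\kappa\,\ell^{d+2}R^d.$$

### B. Sharpness

The construction is a thermal ratchet in the sense of Büttiker and Landauer [3, 12]. The proof has four steps.

1. We wind a valley of length nearly $R^d$ around the torus and place small barriers along it. The valley wiggles, so the minibatch noise is better aligned with it on one side of each barrier than on the other.
2. We show that $\mu$ concentrates in the valley.
3. We build a test function that detects the drift produced by the barriers.
4. We show that this drift holds the scheme in the high part of the valley.

## IV. Conclusion

Over smooth periodic finite sums, the admissible stepsize is set by the number of barriers that fit in the domain. The spectral gap enters only through the running time. Variance reduction enlarges the stepsize by one factor of $\beta$ but leaves the exponent $d/2$ in place. The sharp exponent for much shorter epochs, and a matching lower bound on $\mathbb R^d$, remain open here.

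## References

1. W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. ICML, 2024.
2. O. Bencheikh, B. Jourdain. Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. SIAM J. Numer. Anal., 2022.
3. M. Büttiker. Transport as a consequence of state-dependent diffusion. Z. Phys. B, 1987.
4. F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
5. A. Dubey et al. Variance reduction in stochastic gradient Langevin dynamics. NeurIPS, 2016.
6. K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. J. Funct. Anal., 1994.
7. S. Gelfand, S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. SIAM J. Control Optim., 1991.
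8. R. Hamilton. A matrix Harnack estimate for the heat equation. Comm. Anal. Geom., 1993.
9. R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. J. Funct. Anal., 1989.
10. Z. Huang, S. Becker. Stochastic gradient Langevin dynamics with variance reduction. arXiv:2102.06759.
11. Y. Kinoshita, T. Suzuki. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. NeurIPS, 2022.
12. R. Landauer. Motion out of noisy states. J. Stat. Phys., 1988.
13. E. Naldi, M. Rando, L. Rosasco, S. Villa. Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353.
14. C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. Numer. Math., 1993.
15. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
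16. M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.
17. W. Tang, Y. Wu, X. Y. Zhou. Discrete-time simulated annealing: a convergence analysis via the Eyring–Kramers law. Numer. Algebra Control Optim., 2024.
18. E. Thiede, B. Van Koten, J. Weare. Sharp entrywise perturbation bounds for Markov chains. SIAM J. Matrix Anal. Appl., 2015.
19. S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
20. P. Xu, J. Chen, D. Zou, Q. Gu. Global convergence of Langevin dynamics based algorithms for nonconvex optimization. NeurIPS, 2018.
21. D. Zou, P. Xu, Q. Gu. Faster convergence of stochastic gradient Langevin dynamics for non-log-concave sampling. UAI, 2021.

## Supplementary Material

We use the rescaled variables of Section III. Within an epoch, the minibatch error $\zeta_k=\widetilde\nabla_k-\nabla f(x_k)$ has conditional mean zero.

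### A. Proofs of the ergodicity property

Let $\Psi\in[0,1]$ be a random variable with mean $M>0$, and let $Y\ge0$ satisfy $\mathbb Ee^{cY}\le C$. For $i,j\in[0,1]$,
$$\mathbb E\big[\Psi\,(1-\log\Psi)^iY^j\big]\le CM(1-\log M)^{i+j}.\tag{3}$$
Indeed, under the probability with density $\Psi/M$, both $1/\Psi$ and $e^{cY}$ have mean at most $C/M$. So $1-\log\Psi$ and $Y$ have $L^2$ norm at most $C(1-\log M)$, and Cauchy–Schwarz gives (3).

**Proof of Lemma 5.** (a) The Bismut–Elworthy–Li formula [6] states that, for bounded $\chi$,
$$\nabla Q_s\chi(x)=\mathbb E[\chi(X_s)N_s],\qquad N_s=\frac1{2s}\int_0^sJ_r^\top dW_r,$$
where $J_r$ is the Jacobian of the flow. Since $\|J_r\|\le C$, the variable $Y=s\|N_s\|^2$ is admissible in (3). This gives the case $j=1$.

Put $\psi_t=Q_t\varphi$. Differentiating the backward equation and applying Duhamel's formula gives
$$\nabla\psi_t=Q_{t/2}\nabla\psi_{t/2}-\int_0^{t/2}Q_s(\nabla^2F\,\nabla\psi_{t-s})\,ds.$$
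Apply the Bismut–Elworthy–Li formula to each term. Since $\mathbb E\psi_{t-s}(X_s)=\psi_t(x)$, the case $j=1$ and (3) give, for $s\le t/2$,
$$\mathbb E\big[\|N_s\|\,\|\nabla\psi_{t-s}(X_s)\|\big]\le C(st)^{-1/2}\psi_t(x)(1-\log\psi_t(x)).$$
The case $j=2$ follows.

(b) By Girsanov's theorem and Itô's formula,
$$q_t(x,y)=e^{(F(x)-F(y))/2}\sum_{y'}g_t(y'-x)\,\mathbb E\exp\int_0^t\Big(\tfrac12\Delta F-\tfrac14G^2\Big).$$
The sum is over the lifts $y'$ of $y$, and the integral is along a Brownian bridge from $x$ to $y'$. Since $G\le CR$, this gives $q\ge e^{-CR^2}$. It also gives $q_t\le CR^d$ at $t=R^{-2}$, and hence at all later times. The bounds on $h$ follow.

Let $r$ be the maximal distance of the bridge from $x$. Along the bridge, $G^2\ge c(G(x)^2/2-Cr^2)$ for every $c\in(0,1]$. For small $c$, the resulting factor $e^{cCr^2}$ is integrable and summable against $g_{1-\eta}$. Hence $q(x,y)q(y,x)\le Ce^{-cG(x)^2}$, and the same holds with $G(y)$. ∎

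**Proof of Lemma 6.** Fix $x,y$ and write $h^\star=h^\star(x,y)$. Run an epoch from $x_0=x$, driven by the increments of $W$. Put
$$\bar z_k=x_k-\eta\nabla f(x_k),\qquad z_k=\bar z_k-\eta\zeta_k,$$
so that $x_{k+1}$ is $z_k$ plus a Brownian increment. For SGLD, $\|\zeta_k\|+G(z_k)\le CR$. For SGLD-VR, Gronwall's inequality gives
$$\|x_k-x\|+\|\zeta_k\|+G(z_k)\le C\big(1+G(x)+\sup_{t\le1}\|W_t\|\big).\tag{4}$$

Let $\varphi=e^{-\ell}g_\eta(\cdot-y)$, periodized, and let $\psi_k=Q_{(m-1-k)\eta}\varphi$. The bounds of Lemma 5(a) hold for $\psi_k$ with $t=t_k:=(m-k)\eta$. For $k=m-1$, apply that lemma with $F=0$ to $e^{-\ell}g_{\eta/2}$. We have $p(x,y)=e^\ell\,\mathbb E\psi_{m-1}(z_{m-1})$, and we compare this with $e^\ell M_0$, where $M_0=\psi_0(x)$.

*Step 1: the starting value.* We have $e^\ell M_0=\mathbb Eq(x,y+W_\eta)$ and $q(x,z)=q(z,x)e^{F(x)-F(z)}$. Apply Lemma 5(a) to $e^{-\ell}q_{1/2}(\cdot,x)$. It shows that $\sqrt{h(\cdot,x)}$ is $C$-Lipschitz. Together with $G(y)^2\le C_1h^\star$, it then gives
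$$\|\nabla_v^2q(x,y+v)\|\le C(h^\star+\|v\|^2)\,e^{C\sqrt{h^\star}\|v\|+C\|v\|^2}q(x,y).$$
Since $\eta h^\star$ is small, Taylor's formula yields $e^\ell M_0=(1+O(\eta h^\star))\,q(x,y)$. In particular $1-\log M_0\le Ch^\star$.

*Step 2: interpolation.* Let $X^0=x$. For $k\ge1$, let $X^k$ be the diffusion run for time $\eta$ from $z_{k-1}$, with the Brownian increment that produces $x_k$. Then $\mathbb E\psi_{k-1}(z_{k-1})=\mathbb E\psi_k(X^k)$.

For $k=0,\dots,m-1$, move the argument of $\psi_k$ linearly from $X^k$ to $\bar z_k$, and then to $z_k$. The expectation $M$ traces a continuous path from $M_0$ to $\mathbb E\psi_{m-1}(z_{m-1})$. We bound its variation while it stays in $[M_0/2,2M_0]$, where $1-\log M\le Ch^\star$.

The very first segment has length at most $C\eta\sqrt{h^\star}$, so it changes $M$ by at most $C\eta h^\star M_0$.

On the segment from $\bar z_k$ to $z_k$, the function $M(\theta)=\mathbb E\psi_k(\bar z_k-\theta\eta\zeta_k)$ has $M'(0)=0$. By (3), Lemma 5 and the bounds on $\zeta_k$,
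$$|M''(\theta)|\le C\eta\sigma(h^\star)^2M_0/t_k.$$

For the segment from $X^k$ to $\bar z_k$ with $k\ge1$, let $W$ denote the Brownian path of that step and $\|W\|$ its supremum norm. Put $e=X^k-\bar z_k$ and $\bar e=\mathbb E[e\mid z_{k-1}]$. Smoothness, $\eta R^2\le1$ and (2) give
$$\|e-\bar e\|\le C\eta(\sqrt\eta+\|W\|),\qquad\|\bar e\|\le C\eta^2(1+G(z_{k-1})).$$
Let $Z(W)=\bar z_k+\theta e$, which is a $C$-Lipschitz function of $W$. Then $M'(\theta)=\mathbb E\langle\nabla\psi_k(Z(W)),e\rangle$. By (3), the contribution of $\bar e$ is at most $C\eta\sigma(h^\star)^2M_0/t_k$.

For the centered part we use the Maurey–Pisier rotation [15]. Take an independent copy $W'$ and put $W^\phi=W\cos\phi+W'\sin\phi$. Since $\mathbb E\langle\nabla\psi_k(Z(W')),e-\bar e\rangle=0$, the centered part is at most
$$C\int_0^{\pi/2}\mathbb E\Big[\|\nabla^2\psi_k(Z(W^\phi))\|\,(\|W\|+\|W'\|)\,\|e-\bar e\|\Big]d\phi.$$
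The variable $Z(W^\phi)$ has the same law as $Z(W)$. So (3) bounds this by $C\eta^2(h^\star)^2M_0/t_k$.

*Step 3: summation.* Since $\sum_k\eta/t_k\le C\ell$, the total variation is at most $C\sigma\ell(h^\star)^2M_0$. This is less than $M_0/2$, because $h^\star\le\ell+CR^2$, $d\ge4$ and the constant in $\delta$ is large. The path therefore never leaves $[M_0/2,2M_0]$, and Step 1 completes the proof. ∎

**Proof of Lemma 7.** Put $\bar h=\ell^2R^2$. Then $h^\star\le\bar h$, and $\kappa\bar h^2\le c$ because $d\ge4$. Let $\rho=\mu/\pi_F$.

We may assume $1/2\le\rho\le2$. Indeed, the kernels $(1-\theta)q+\theta p$, $\theta\in[0,1]$, all satisfy the hypothesis and are uniformly positive. Their invariant densities depend continuously on $\theta$ in the supremum norm, and $\rho=1$ at $\theta=0$. We will show that the assumption implies $\|\rho-1\|_\infty\le1/4$, so it persists up to $\theta=1$.

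*Step 1: a monotone function.* For real $t$, let $A_t=\{\rho>t\}$ and
$$a_t(x)=\min\{\bar h,\ \ell-\log Q(x,A_t^c)\},\qquad b_t(x)=\min\{\bar h,\ \ell-\log Q(x,A_t)\}.$$
By Lemma 5(a), $\sqrt{a_t}$ and $\sqrt{b_t}$ are $C$-Lipschitz. In $t$, the function $a_t$ is nonincreasing and $b_t$ is nondecreasing. Hence
$$\Gamma(t)=\int\log\frac{b_t(x)}{a_t(x)}\,dx$$
is nondecreasing, with total increase at most $C\ell R^d$.

We claim that every $t\in(\min\rho,\max\rho)$ is an endpoint of a nondegenerate closed interval $I$, of length at most $1$, over which $\Gamma$ increases by at least
$$c\,|I|/(\kappa\ell^{d+1}).\tag{5}$$
By the Vitali covering lemma, some disjoint family of these intervals has total length at least $(\max\rho-\min\rho)/5$. Thus $\max\rho-\min\rho\le C\kappa\ell^{d+2}R^d$. Since $\int\rho\,d\pi_F=1$, the claim proves the lemma.

*Step 2: balance of flux.* Fix $t$. Draw $(x,y)\in A_t\times A_t^c$ with density proportional to $\pi_F(x)q(x,y)=\pi_F(y)q(y,x)$. The stationary flows of $p$ into and out of $A_t$ are equal, so
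$$\mathbb E[\rho(x)-\rho(y)]\le4\kappa\,\mathbb E\,h^\star(x,y)^2.\tag{6}$$

Given $x$, the point $y$ has density $q(x,\cdot)/Q(x,A_t^c)$ on $A_t^c$. Since $R^d\le e^\ell$ and $h\le\bar h$,
$$\Pr\big(h(x,y)>2a_t(x)+s\mid x\big)\le e^{-s}\qquad(s\ge0).$$
Call $x\in A_t$ *deep* if $a_t(x)\ge32\ell$ and $G(x)^2\le3C_1a_t(x)$. Define deep points $y\in A_t^c$ in the same way, with $b_t$.

Consider the conditional mean, given $x$, of $h(x,y)^2\mathbf 1\{h^\star=h(x,y)\}$. It is always at most $Ca_t(x)^2$. If $G(x)^2>3C_1a_t(x)$, then Lemma 5(b) shows that the indicator forces $h(x,y)>3a_t(x)$, so the mean is at most $C$. Thus it is at most $C\ell^2$ unless $x$ is deep. Arguing symmetrically for $y$ gives
$$\mathbb E\,(h^\star)^2\le C_2(\ell^2+T),\qquad T=\mathbb E[a_t(x)^2;\,x\text{ deep}]+\mathbb E[b_t(y)^2;\,y\text{ deep}].\tag{7}$$

*Step 3: a deep point near the level.* Suppose that some deep $x\in A_t$ satisfies $\rho(x)-t\le8C_2\kappa a^2$, where $a=a_t(x)$. Invariance of $\mu$ and reversibility of $q$ give
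$$|\rho(x)-Q\rho(x)|\le2\kappa\int q(x,z)h^\star(x,z)^2dz\le C\kappa(\ell+G(x)^2)^2\le C\kappa a^2.$$
The middle inequality uses three facts about $z\sim q(x,\cdot)$:

- $h(x,z)$ has an exponential tail beyond $2\ell$;
- $h(z,x)=h(x,z)+F(x)-F(z)$;
- $|F(x)-F(z)|\le C(G(x)^2+\sup_{s\le1}\|W_s\|^2)$, by Gronwall's inequality.

Put $t'=t+C_3\kappa a^2$ with $C_3$ large. Since $Q\rho(x)\ge t'-3Q(x,A_{t'}^c)$, we obtain $Q(x,A_{t'}^c)\ge\kappa\ge e^{-\ell}$. Hence $a_{t'}(x)\le2\ell\le a/16$.

By the Lipschitz property, $a_t\ge2a_{t'}$ on the ball of radius $c\sqrt a/\ell\le R/2$ about $x$. Therefore
$$\Gamma(t')-\Gamma(t)\ge c\,a^{d/2}\ell^{-d}\ge c\,a^2\ell^{-d},$$
where we used $d\ge4$. This gives (5).

If some deep $y\in A_t^c$ satisfies $t-\rho(y)\le8C_2\kappa b_t(y)^2$, argue in the same way. Take $t'=t-C_3\kappa b_t(y)^2$ and use $Q\rho(y)\le t'+2Q(y,A_{t'})$.

*Step 4: no such point.* In this case the left side of (6) is at least $8C_2\kappa T$. With (7), this gives $T\le\ell^2$. Hence
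$$\mathbb E(h^\star)^2\le C\ell^2,\qquad\mathbb E[\rho(x)-t]\le C\kappa\ell^2.$$
If $y$ is not deep, then $b_t(y)\le32\ell+h^\star(x,y)$. So also $\mathbb E\,b_t(y)^2\le C\ell^2$.

By Markov's inequality, some $y$ has both $b_t(y)\le C\ell$ and $\mathbb E[\rho(x)-t\mid y]\le C\kappa\ell^2$. Given $y$, the point $x$ has density proportional to $q(y,\cdot)$ on $A_t$. Thus for $t'=t+10C\kappa\ell^2$,
$$Q(y,A_{t'})\le Q(y,A_t)/10,\qquad\text{so}\qquad b_{t'}(y)\ge b_t(y)+2.$$
By the Lipschitz property, $b_{t'}\ge(1+c/\ell)b_t$ on a ball of radius $c/\sqrt\ell$. Therefore $\Gamma(t')-\Gamma(t)\ge c\ell^{-1-d/2}$. This gives (5), since $3+d/2\le d+1$. ∎

**Proof of Theorem 1.** Lemmas 6 and 7 with $\kappa=C\sigma\ell$ give the first bound, since $|F-f|\le C\eta$.

In particular, $p/q$ and $\mu/\pi_F$ lie in $[1/2,2]$. The spectral gap of $\pi_F$ is at least $c\lambda$. For bounded $\varphi$,
$$\begin{aligned}\operatorname{Var}_\mu\varphi-\operatorname{Var}_\mu P\varphi&=\int\operatorname{Var}_{p(x,\cdot)}\varphi\,d\mu(x)\ge c\int\operatorname{Var}_{q(x,\cdot)}\varphi\,d\pi_F(x)\\&=c\big(\operatorname{Var}_{\pi_F}\varphi-\operatorname{Var}_{\pi_F}Q\varphi\big)\ge c\lambda\operatorname{Var}_\mu\varphi .\end{aligned}\tag{8}$$
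Finally,
$$\frac{\mu_{s+2}(y)}{\mu(y)}-1=\operatorname{Cov}_\mu\Big(\frac{p(x_0,\cdot)}{\mu},\ P^s\frac{p(\cdot,y)}{\mu(y)}\Big).$$
Both ratios on the right are at most $e^{C\beta}$. So (8) gives the second bound. ∎

### B. Proofs of the corollaries

In this part we return to the original variables.

**Proof of Corollary 3.** For large $j$, Theorem 1 shows that the law at the end of stage $j$ is at most $2\pi_j\le C\pi_{j+1}$. It is therefore bounded by a constant multiple of the invariant law of stage $j+1$. Such a bound persists throughout that stage. Now integrate (1) and use $j\asymp\log s$. ∎

**Proof of Corollary 4.** Normalize $f_i(0)=0$. Let $\chi$ be a smooth cutoff equal to $1$ on the ball $B(r)$ and supported in $B(2r)$. Periodize $\hat f_i=\chi f_i+(1-\chi)r^2$ with period $6r$. Hats will refer to this periodic problem.

By Gronwall's inequality, the iterates of an epoch satisfy
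$$\|x_t\|\le K_1\big(1+\|\tilde x\|+\sup\|W\|/\sqrt\beta\big),$$
with $K_1\ge1$ independent of $r$. Let $U=B(r/(3K_1))$. Take $r$ large and then $\beta$ large. Then $\pi_\beta(U^c)$, $\hat\pi_\beta(U^c)$ and the probability that an epoch from $U$ leaves $B(r)$ are all at most $\xi=e^{-c_0r^2\beta}$, with $c_0$ independent of $r$.

For $|\varphi|\le1$, apply the Poincaré inequality on $\mathbb R^d$ to $\varphi$ times a cutoff between $U$ and $B(r)$. This gives
$$\lambda\operatorname{Var}_{\hat\pi_\beta}\varphi\le C\beta^{-1}\int\|\nabla\varphi\|^2d\hat\pi_\beta+C\xi.$$
Hence (8) holds with an additional term $-C\xi$, and $\operatorname{Var}_{\hat\mu}\hat P^s\varphi\le e^{-c\lambda s}+C\xi/\lambda$.

Since $\hat f(0)-\min\hat f\le K$, reversibility and Lemmas 5(b) and 6 give $\hat\mu_1\le\beta^Ce^{K\beta}\hat\mu$. The same bound then holds for every $\hat\mu_s$. The original and periodic schemes coincide until they leave $B(r)$, so
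$$\|\mu_s-\pi_\beta\|_{\rm TV}\le\delta+\beta^Ce^{K\beta}\Big[(e^{-c\lambda s}+\xi/\lambda)^{1/2}+s\xi\Big].$$
Choose $r$ with $c_0r^2\ge4K+4$, and take $s=\lceil C\beta/\lambda\rceil$. ∎

### C. Proof of sharpness

**Proof of Theorem 2.** Symbols introduced here are local to this proof. Let $a>0$ be a small constant, and put
$$H=(a^6\Xi)^{1/(3d+1)},\qquad w=H^3,\qquad N=\lfloor R/(16w)\rfloor.$$
Constants below do not depend on $a$, and $o(\cdot)$ refers to $H\to\infty$ with $a$ fixed. By taking the constant in the hypothesis large, we may assume that $H/\log\beta$ is as large as we like. Then $N$ is large too, because $(R/w)^d\ge H$.

#### Step 1: the construction

*The axis.* Let $\nu=(N^{d-1},\dots,N,1)$. The line $\mathbb R\nu$ projects to a closed curve on the torus, of length $\Lambda=R\|\nu\|\asymp R^d/w^{d-1}$. Let $r(x)$ be the distance to this curve.

Distinct lifts of the curve are at least $R/(2N)\ge8w$ apart. Indeed, the linear forms $x_i-Nx_{i+1}$ vanish on $\nu$, and one of them is a nonzero integer at each point of $\mathbb Z^d\setminus\mathbb Z\nu$.

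Also $r\le\sqrt d\,R/N\le Cw$ everywhere. To see this, choose the first $d$ base-$N$ digits of $t$ so that the coordinates of $t\nu$ modulo $1$ have the same leading digits as those of $x/R$.

On $\{r<4w\}$, use Euclidean coordinates $s\in\mathbb R/\Lambda\mathbb Z$ along the curve and $z\in\mathbb R^{d-1}$ across it. Let $b=(1,1,0,\dots,0)/\sqrt2$. Choose the $z_1$ axis so that $b=e_s\cos\vartheta+e_{z_1}\sin\vartheta$ with $\vartheta$ close to $\pi/4$.

*The wiggle.* Choose $D\in[w/a,2w/a]$ such that $\Lambda/(2\pi D)$ is an integer. Define conformal coordinates by
$$u+\mathrm iv=(s+\mathrm iz_1)+\mathrm i\,a^2D\sin\frac{s+\mathrm iz_1}D.$$
Then $\Delta u=0$, $\nabla u\perp\nabla v$ and $|v-z_1|\le Caw$. Put $\varrho=a^2\sin2\vartheta\ge a^2/2$ and $\theta(u)=\cos^2\vartheta-\varrho\cos(u/D)$. Since $|s+\mathrm iz_1-u|\le CaD$, differentiation gives
$$\|\nabla u\|^2=1+O(a^3),\qquad(\partial_bu)^2=\theta(u)+O(a^3),\qquad\partial_b^2u=\theta'(u)+O(a^3/D).\tag{9}$$

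*The objective.* Let $\omega=2\pi/\Lambda$ and
$$S(u)=\sin\omega u,\qquad\phi(u)=S(u)\sin(u/D),\qquad\Phi=\phi-aHS^2.$$
Fix a smooth nondecreasing $\psi$ with $\psi(t)=t^2$ on $[0,2]$ that is constant on $[3,\infty)$. Fix a smooth cutoff $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$f=H\psi(r/w)+\chi(r/w)\big[\Phi(u)+H(v^2-z_1^2)/w^2\big].$$
The second term has gradient $O(aH/w)$. Hence $\|\nabla f\|\le CH/w$ and $\|\nabla^2f\|\le CH/w^2$. Moreover $\partial_rf\ge0$ for $r\ge w/10$, and $\partial_rf\ge Hr/w^2$ for $w/10\le r\le2w$. On $\{r\le w\}$,
$$f=\Phi(u)+H(v^2+z_2^2+\dots+z_{d-1}^2)/w^2.\tag{10}$$

*The components.* Put $R'=R/(2\sqrt2\,\pi)$. Take, in equal numbers, the four periodic functions
$$f\pm AR'^2\cos(\langle b,x\rangle/R'),\qquad f\pm AR'^2\sin(\langle b,x\rangle/R').$$
Define
$$\sigma_0=8aH\omega D/\varrho\asymp a^4\min\{\sigma,1\}.$$
Choose $A$ so that $4B_b\sigma_0$ equals $A^2\eta R'^2$ for SGLD and $A^2\eta(1-\eta)$ for SGLD-VR. For small $a$ we have $A\le L/2$, so Assumption 1 holds. We also have $ca^4\eta\le\sigma_0\le a^3$.

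Consider an epoch from $x_0$. The error $\zeta_k$ is parallel to $b$. Its conditional variance is
$$\varsigma_k^2=\frac{A^2R'^2}{2B_b}\ \text{ for SGLD},\qquad\varsigma_k^2=\frac{2A^2R'^2}{B_b}\sin^2\frac{\langle b,x_k-x_0\rangle}{2R'}\ \text{ for SGLD-VR}.$$
The variable $\max_k\|x_k-x_0\|$ is sub-Gaussian with parameter $O(1)$. This follows from Azuma's inequality for SGLD and from Gronwall's inequality for SGLD-VR. So the minibatch errors contribute $O(\sigma_0)$ to the variance of $x_k$, and
$$\mathbb E\langle b,x_k-x_0\rangle^2=2k\eta+O(a^3)+o(1).$$
For both schemes, therefore,
$$\frac{\eta^2}2\sum_{k<m}\mathbb E\varsigma_k^2=\sigma_0\big(1+O(a^3)+o(1)\big).\tag{11}$$
The displacement $Y=x_m-x_0$ satisfies
$$\mathbb EY=-\nabla f(x_0)+O(H/w^2),\qquad\mathbb EYY^\top=2I+O(a).\tag{12}$$

#### Step 2: confinement

Fix a nonzero smooth $\chi_1$ supported in $[1/5,2/5]$, with $0\le\chi_1\le1/10$. For a large constant $K$, put
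$$\tau(r)=\frac{H\chi_1(r/w)-K}w,\qquad U'(r)=\exp\int_0^r\tau,\qquad U(0)=0,\qquad Z=U(r(\cdot)).$$

Suppose that $r=r(x_0)\ge w/10$. Since $U$ is increasing, we may bound $r(x_m)$ by the distance to the lift nearest to $x_0$. Expand to second order and use (12). The remainder is $O(U'(r)H^2/w^2)=o(U'(r)/w)$. The event $\|Y\|>w/20$ has probability at most $Ce^{-cw^2}$ and is negligible. Thus
$$PZ-Z\le U'(r)\big(-\partial_rf+\tau+Ca|\tau|+C/w\big)\le-U'(r)/w .$$
The last inequality holds for large $K$, because $\partial_rf\ge2H\chi_1(r/w)/w$.

Where $r\le w/10$ we have $PZ-Z\le C$, since $U'\le1$ there and $|\tau|\le CH/w$. Where $r\ge w/2$ we have $U'\ge ce^{cH}$, since $r\le Cw$. The identity $\int(PZ-Z)\,d\mu=0$ now gives
$$\mu(r\ge w/2)\le Cwe^{-cH}.\tag{13}$$

#### Step 3: the test function

Put
$$\gamma=-\phi\cos^2\vartheta-\theta+\frac\varrho4S\sin\frac{2u}D,\qquad J=e^{\phi+\sigma_0\gamma},\qquad V(u)=\int_0^uSJ.$$
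The function $SJ$ is odd and $\Lambda$-periodic, so $V$ is $\Lambda$-periodic. Also $c\le J\le C$. Direct differentiation gives
$$\gamma'+\theta\phi'+\theta'=-\frac{\varrho S}{2D}+O(\omega).\tag{14}$$

Regard $V$ as a function of $x$, and let $\mathcal L=\Delta-\langle\nabla f,\nabla\rangle$. On $\{r\le w\}$, equations (9) and (10) give
$$\mathcal LV=\|\nabla u\|^2J\big(S'+\sigma_0S\gamma'+2aHS^2S'\big),\qquad\partial_b^2V=JS(\theta\phi'+\theta')+O(\omega+a^3/D).\tag{15}$$
We have $|S'|\le\omega$, $\sigma_0\varrho/(2D)=4aH\omega$ and $a^3\sigma_0/D\le16a\cdot aH\omega$. Combining (14) and (15) therefore yields
$$\mathcal LV+\sigma_0\partial_b^2V\le aH\omega\big(-cS^2+Ca+o(1)\big).\tag{16}$$

#### Step 4: transfer to the scheme

Extend $V$ to the torus as $\hat V=\chi(r/w)V$. This function and its first four derivatives are $O(\Lambda)$. On $\{r\le w\}$ we have $\|\nabla^jV\|\le CD^{1-j}$ for $1\le j\le4$, and (15) gives $\|\nabla\mathcal LV\|\le C\sigma_0/D^2$.

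Start an epoch with $r(x_0)\le w/2$. It moves more than $w/2$ with probability at most $Ce^{-cw^2}$. This is smaller than any fixed power of $1/R$, so that event is negligible below.

Expand each step to third order, with a fourth-order remainder. The Gaussian noise is symmetric and $\zeta_k$ is centered. Using $\eta\le Ca^{-4}\sigma_0$, we get
$$\mathbb E[\hat V(x_{k+1})-\hat V(x_k)]=\mathbb E\Big[\eta\mathcal L\hat V(x_k)+\frac{\eta^2}2\varsigma_k^2\,\partial_b^2\hat V(x_k)\Big]+O\Big(\frac{\eta\sigma_0}{a^4D}\Big(\frac1D+\frac{H^2}{w^2}\Big)\Big).$$
Sum over $k$. Evaluating $\mathcal L\hat V$ and $\partial_b^2\hat V$ at $x_0$ instead of $x_k$ costs $O(\sigma_0/D^2)$ in total. By (11) and (16),
$$P\hat V-\hat V\le aH\omega\big(-cS^2+Ca+o(1)\big)\quad\text{on }\{r\le w/2\}.$$

Elsewhere $|P\hat V-\hat V|\le C\Lambda$. By (13), that region contributes $o(aH\omega)$ to the integral against $\mu$, because $H/\log\beta$ is large. Since $\int(P\hat V-\hat V)\,d\mu=0$,
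$$\int_{r\le w/2}S^2\,d\mu\le Ca+o(1).$$
For small $a$, the set $\{r\le w/2,\ S^2\le1/2\}$ thus has $\mu$-probability at least $9/10$.

By (10), $f\ge-aH/2-1$ on this set. Along the curve $v=z_2=\dots=z_{d-1}=0$ the coordinate $u$ takes every value, so $f^\star\le-aH+1$. Hence $\mu(f\ge f^\star+aH/3)\ge9/10$. By (1), the Gibbs probability of this event is at most $CR^de^{-aH/3}\le1/\beta$. Undoing the rescaling completes the proof. ∎
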